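\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\let\Pr\relax
\DeclareMathOperator\Pr{\mathbb{P}}
\DeclareMathOperator\E{\mathbb{E}}
\DeclareMathOperator\FC{FC}
\DeclareMathOperator\unif{unif}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calE}{{\mathcal E}}
\newcommand{\calF}{{\mathcal F}}
\newcommand{\calG}{{\mathcal G}}
\newcommand{\calS}{{\mathcal S}}
\newcommand{\calV}{{\mathcal V}}

\title{\textbf{Bicausal Couplings of Random Walks on Groups}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A random walk on a group has a successful coupling exactly when it is Liouville.
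We ask when the coupling can be taken faithful (bicausal), or can be taken to look only a bounded number of steps ahead.
Up to finite index, the countable groups on which every walk has a successful faithful coupling are those with finite conjugacy classes.
Every amenable group that is not virtually of this kind carries a Liouville walk with no successful faithful coupling.
Among finitely generated groups, this covers all amenable groups except the virtually abelian ones.
On a finitely generated amenable group, bounded look-ahead suffices for all Liouville walks if and only if the group is virtually nilpotent.
We also construct a group on which lazy simple random walk is Liouville for every finite generating set, and has a successful coupling with bounded look-ahead for none.
\end{abstract}

\section{Introduction}

Let $G$ be a countable group with identity $e$.
We call a probability measure $\mu$ on $G$ a \emph{walk} if the transition kernel $P(x,y)=\mu(x^{-1}y)$ is irreducible and aperiodic.
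Equivalently, each element of $G$ lies in the support of $\mu^{*n}$ for all large $n$.
Convolution powers of walks, and their images in quotient groups, are again walks.
A coupling from $(x,y)$ is a pair of processes
\[
X_n=x\xi_1\cdots\xi_n,\qquad Y_n=y\eta_1\cdots\eta_n,
\]
where each of the sequences $(\xi_n)$ and $(\eta_n)$ is i.i.d.\ with law $\mu$.
It is \emph{successful} if almost surely $X_n=Y_n$ for all large $n$.
By the maximal coupling theorem \citep{griffeath1975,goldstein1979}, successful couplings exist from all starting points if and only if
\begin{equation}\label{eqn:liouville}
\|x\mu^{*n}-y\mu^{*n}\|_{TV}\to0\quad\text{for all}~x,y\in G.
\end{equation}
Such a walk is called \emph{Liouville}.
Condition~\eqref{eqn:liouville} is equivalent to the constancy of all bounded harmonic functions, and it forces $G$ to be amenable \citep{kv1983}.

A maximal coupling may consult the entire future of the two walks.
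To measure how much of the future is used, let $\calF_n=\sigma(\xi_i,\eta_i:i\le n)$.
We say that a coupling has \emph{look-ahead} $L$ if, for every $n\ge0$,
\begin{equation}\label{eqn:lookahead}
(\xi_m)_{m>n+L}~\text{is independent of}~\calF_n\vee\sigma(\xi_1,\ldots,\xi_{n+L}),
\end{equation}
and the same holds with $\eta$ in place of $\xi$.
This condition weakens as $L$ grows, and it passes to quotient groups.
Look-ahead $0$ is bicausality, and following \citet{rosenthal1997} we then call the coupling \emph{faithful}.
We say that $\mu$ \emph{has} a successful coupling with look-ahead $L$ if there is one from every pair of starting points.

Our answers are stated in terms of conjugacy classes.
The elements with finite conjugacy class form a normal subgroup $\FC(G)$.
The group is \emph{FC} if $\FC(G)=G$, \emph{virtually FC} if $\FC(G)$ has finite index, and \emph{ICC} if $G$ is nontrivial and $\FC(G)=\{e\}$.
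A finitely generated group is virtually FC if and only if it is virtually abelian.
It has no ICC quotient if and only if it is virtually nilpotent \citep{duguid1956,mclain1956}.
Theorems~\ref{thm:classification} and~\ref{thm:finite} establish the following.
\begin{itemize}
\item On an FC group every walk has a successful faithful coupling. Every amenable group that is not virtually FC carries a Liouville walk that has none.
\item On a virtually nilpotent group a single finite look-ahead suffices for all walks. Every other finitely generated amenable group carries a symmetric, fully supported Liouville walk for which no finite look-ahead suffices.
\item There is a finitely generated group on which all symmetric finitely supported walks are Liouville, and no finite look-ahead suffices for any of them.
\end{itemize}
We also find virtually abelian groups on which lazy simple random walk has no successful faithful coupling.
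So the first statement cannot be extended from FC to virtually FC groups.
We do not determine which individual virtually abelian groups are exceptional.

\paragraph{Motivation}

\citet{moulos2020} treats the search for the best faithful coupling of a finite chain as a Markov decision problem, and compares its cost with that of the maximal coupling.
In a finite irreducible aperiodic chain independent copies always meet.
Only speed is then at stake, although the loss can be exponential \citep{kumar2001}.
On an infinite state space the Bellman equation decides whether the copies can be made to meet at all, and groups are a natural setting in which to ask for a classification.

The coupling of \citet{ornstein1969} for walks on $\Z^d$ is faithful, and it gives the standard probabilistic proof of their Liouville property.
The groups on which every walk is Liouville are known to be those with no ICC quotient \citep{jaworski2004,fhtv2019}; see \citet{murphy2019} for unrestricted couplings on Polish groups.
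For Brownian motion, faithful couplings have been built on several nilpotent Lie groups \citep{kendall2007,banerjee2018}.
We know of no earlier classification for faithful couplings or for bounded look-ahead.

We borrow several ideas.
Switching elements, and their use at record times, come from \citet{fhtv2019}.
Liouville measures built from F\o lner sets are due to \citet{kv1983} and \citet{rosenblatt1981}, and \citet{alpeev2021} combined the two constructions.
The main new ingredient in Section~\ref{sec:lookahead} is a thinning of the F\o lner sets, which keeps the Liouville property but hides it from any bounded window of time.
Section~\ref{sec:finite} uses the trace condition for transience of martingales, as in \citet{pps2013}, and a group in the spirit of the bubble groups of \citet{kotowski2015}.

\section{Faithful Couplings on Groups}\label{sec:positive}

A faithful coupling is specified by choosing at each time, as a function of the past, a joint law for $(\xi_{n+1},\eta_{n+1})$ with both marginals equal to $\mu$.
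Such couplings can be concatenated at stopping times.
They can also be lifted from a quotient group, by drawing each step from $\mu$ conditioned on its prescribed image.
We write $C(g)$ for the centralizer of $g$.

\begin{example}
The synchronous coupling $\xi_n=\eta_n$ keeps $Y_nX_n^{-1}$ fixed and conjugates $X_n^{-1}Y_n$.
Switching to it at the first meeting shows that a faithful coupling which meets almost surely can be made successful.
\end{example}

\begin{example}\label{ex:ornstein}
This is Ornstein's coupling, adapted to a finite conjugacy class.
Let $s\ne t$ lie in the support of $\mu$, and suppose that $c=st^{-1}\in\FC(G)$.
Start from $(x,cx)$.
Whenever $X_n\in C(c)$, give each of the pairs of steps $(s,t)$ and $(t,s)$ probability $\min\{\mu(s),\mu(t)\}$.
In all other cases take equal steps.
Then $Y_n=c^{m_n}X_n$, where $m_0=1$ and the two special pairs change $m_n$ by $-1$ and $+1$.
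The cosets $C(c)X_n$ form a finite irreducible chain, so $X_n\in C(c)$ infinitely often.
Along those times $m_n$ is a symmetric nearest-neighbor walk on $\Z$, possibly with holding, and it hits $0$ almost surely.
\end{example}

Let $K(\mu)$ be the set of $w\in G$ such that, for every $x$, there is a successful faithful coupling from $(x,wx)$.
Let $H(G)$ be the intersection of all normal subgroups $M$ for which $\FC(G/M)$ is trivial.
An element with finite class in $G/H(G)$ has finite class in each such $G/M$.
Hence $G/H(G)$ is either trivial or ICC, and it is trivial exactly when $G$ has no ICC quotient.
The second part of the next lemma is essentially due to \citet{jaworski2004}; we include a coupling proof.

\begin{lemma}\label{lem:kernel}
Let $\mu$ be a walk on $G$.
\begin{enumerate}
\item $K(\mu)$ is a normal subgroup. In $\bar G=G/K(\mu)$, distinct points of the support of the image walk lie in distinct cosets of $\FC(\bar G)$.
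\item If the image of $\mu$ in $G/H(G)$ is Liouville, then so is $\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Exchanging the two walks shows that $K(\mu)$ is closed under inverses, and translating both on the left shows that it is closed under conjugation.
If $w_1,w_2\in K(\mu)$ and $Y_0=w_1w_2X_0$, we first make $Y$ meet $w_2X$ and then make it meet $X$.
So $K(\mu)$ is a normal subgroup.

Let $\bar\mu$ be the image walk on $\bar G$.
If the image of $w$ lies in $K(\bar\mu)$, a lifted coupling from $(x,wx)$ reaches a state with $Y_n\in K(\mu)X_n$, and from there it can be completed.
Thus $K(\bar\mu)$ is trivial, and Example~\ref{ex:ornstein} gives part 1.

For part 2, let $K^*(\mu)$ be the set of $w$ with $\|x\mu^{*n}-wx\mu^{*n}\|_{TV}\to0$ for all $x$.
It is a normal subgroup.
It contains every $K(\mu^{*L})$, because these distances are nonincreasing in $n$.
Suppose that $M\subseteq K^*(\mu)$ is normal in $G$, that $\bar\mu$ is now the image walk on $G/M$, and that the image of $w$ lies in $K^*(\bar\mu)$.
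At a large fixed time we can couple the walks from $x$ and $wx$ so that $Y_n\in MX_n$ with probability close to $1$.
The Markov property and dominated convergence then give $w\in K^*(\mu)$.

First take $M=K^*(\mu)$, which makes $K^*(\bar\mu)$ trivial.
Any $c\in\FC(G/M)$ lies, together with $e$, in the support of some $\bar\mu^{*L}$, so $c=e$ by Example~\ref{ex:ornstein}.
Hence $H(G)\subseteq K^*(\mu)$.
Now take $M=H(G)$ to obtain $K^*(\mu)=G$.
\end{proof}

\begin{theorem}\label{thm:positive}
Let $\mu$ be a walk on $G$.
\begin{enumerate}
\item If $G$ is virtually FC and all its finitely generated quotients are FC, then $\mu$ has a successful faithful coupling.
\item The same holds if $G$ has no ICC quotient and $\mu$ has full support.
\item If $G$ has a normal subgroup $\Gamma$ of index $q$ that is nilpotent of class at most $c$, where $c\ge1$, then $\mu$ has a successful coupling with look-ahead $2^{c+1}q$.
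\end{enumerate}
\end{theorem}
\begin{proof}
Let $\bar G=G/K(\mu)$.
In part 1, Lemma~\ref{lem:kernel} shows that the image walk has finite support.
So $\bar G$ is finitely generated, hence FC, and the support is a single point.
Only the trivial group has such a walk.
In part 2, the lemma shows that $\FC(\bar G)$ is trivial, so $\bar G$ is trivial.

For part 3 put $L=2^{c+1}q$.
A faithful coupling of $\mu^{*L}$ becomes a coupling of $\mu$ with look-ahead $L$ when each block is filled in from its conditional law, using identical fillings after the meeting.
It therefore suffices to prove that $G/K(\mu^{*L})$ is trivial.
Replace $G$, $\Gamma$ and $\mu$ by their images in this quotient, and let $S$ be the support of $\mu$.
By Lemma~\ref{lem:kernel}, after padding words on the left,
\begin{equation}\label{eqn:injective}
u^{-1}v\notin\FC(G)\quad\text{for distinct}~u,v\in S^m,~m\le L.
\end{equation}
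If $G$ is finite, this gives $|S|=1$ and we are done.
Suppose that $G$ is infinite.
If $|S^{m+1}|=|S^m|<\infty$, then $S^{n+1}=S^ns$ for all $s\in S$ and $n\ge m$, which is impossible for a walk.
So $|S^q|>q$, and there are distinct $u,v\in S^q$ with $u^{-1}v\in\Gamma$.

We now descend the lower central series $\Gamma=\Gamma_1\supseteq\Gamma_2\supseteq\cdots$, using the words of \citet{malcev1953}.
Suppose that $u,v\in S^m$, $m\le L$, and $g=u^{-1}v\in\Gamma_i\setminus\{e\}$.
By~\eqref{eqn:injective}, the pairs $(w^{-1}gw,\Gamma w)$, $w\in G$, form an infinite orbit of $G$.
Since $S$ generates $G$ as a semigroup, words in $S$ of length at most $q$ reach at least $q+1$ of these pairs.
So two such words lie in the same coset of $\Gamma$ and conjugate $g$ differently.
Append to both a common word of length less than $q$ that takes them into $\Gamma u^{-1}$.
One of the two results, say $w$, is such that $y=wu\in\Gamma$ does not commute with $g$.
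The words $uwv=uyg$ and $vwu=ugy$ have the same length, at most $2m+2q$, and
\[
(uwv)^{-1}(vwu)=g^{-1}y^{-1}gy\in\Gamma_{i+1}\setminus\{e\}.
\]
Starting from $m=q$, the length after $j$ repetitions is at most $(3\cdot2^j-2)q$.
This is at most $L$ for $j<c$.
After $c$ repetitions we obtain a nontrivial element of $\Gamma_{c+1}$, a contradiction.
\end{proof}

\section{Failure of Faithful Couplings via Dynamic Programming}\label{sec:DP}

Under a faithful coupling, the difference $Z_n=X_n^{-1}Y_n$ is a controlled Markov chain.
As in \citet{moulos2020}, we consider its Bellman operator
\[
T(V)(z)=\sup_a\sum_{s,t}a(s,t)V(s^{-1}zt),
\]
where $a$ ranges over the couplings of $\mu$ with itself.
If $V:G\to[0,1]$ satisfies $V(e)=1$ and $T(V)\le V$, then $V(Z_n)$ is a supermartingale.
The walks then meet with probability at most $V(Z_0)$.

Throughout this section $N=\FC(G)$ has infinite index.
We build a walk for which the difference cannot change its conjugacy class without leaving $N$, and is exposed to very large jumps whenever it is outside $N$.

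\begin{lemma}\label{lem:generic}
Let $B,S'\subseteq G$ be finite sets containing $e$, and let $h\in G$.
There is a set $S=\{s_1,s_2,s_3\}$ of three elements, disjoint from $S'$, with $s_1s_2s_3=h$ and the following properties.
\begin{enumerate}
\item If $z\in B$, and $s,t\in S\cup S'$ are distinct and not both in $S'$, then $s^{-1}zt\notin BN$.
\item If $z\in B\setminus N$ and $s\in S$, then $s^{-1}zs\notin B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\kappa$ be a symmetric walk, and let $M$ be a subgroup of infinite index.
The chain induced on the right cosets of $M$ is symmetric, irreducible and infinite, so it is not positive recurrent.
Hence $\sup_x\kappa^{*n}(Mx)^2\le\kappa^{*2n}(M)\to0$.

Let $a,b$ be independent with law $\kappa^{*n}$, and put $s_1=a$, $s_2=b$, $s_3=b^{-1}a^{-1}h$.
Regard these as distinct letters outside $S'$.
Each word $s^{-1}zt$ in part 1 contains one of $a,b$ exactly once.
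Given the other, the event $s^{-1}zt\in BN$ confines this variable to at most $|B|$ cosets of $N$.
In part 2, the event $s^{-1}zs\in B$ confines $s$ to at most $|B|$ right cosets of $C(z)$, which has infinite index.
When $s=s_3$ it confines $b^{-1}$ in the same way, given $a$.
So each of the finitely many forbidden events has probability tending to $0$ as $n\to\infty$.
Part 1 with $z=e$ shows that the three elements are indeed distinct and outside $S'$.
\end{proof}

Here and in the next section we use the weights
\[
p_k=\frac1{(k+1)(k+2)},\qquad\sum_{j\ge k}p_j=\frac1{k+1},\qquad k\ge0.
\]

\begin{theorem}\label{thm:faithful}
If $G$ is not virtually FC, there is a walk of finite entropy, with $\mu(e)=1/2$, that has no successful faithful coupling from any pair $x\ne y$.
The supremum of the meeting probability over faithful couplings tends to $0$ as $x^{-1}y$ leaves every finite set.
\end{theorem}
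\begin{proof}
Enumerate $G=\{h_1,h_2,\ldots\}$, and put $S_0=B_0=B_1=B_2=\{e\}$.
For $r=2,3,\ldots$ proceed as follows, with $k=\lfloor\log_2r\rfloor$.
If $r=2^k$, let $S_k$ be given by Lemma~\ref{lem:generic} for $B=B_r$, $S'=S_0\cup\cdots\cup S_{k-1}$ and $h=h_k$.
Then let $B_{r+1}$ consist of the elements
\[
szt^{-1},\qquad z\in B_r,\quad s,t\in S_0\cup\cdots\cup S_k,
\]
together with all conjugates of those among them that lie in $N$.
The sets $B_r$ are finite and increase to $G$.
The measure $\mu=\sum_kp_k\unif(S_k)$ is a walk of finite entropy.

Write $|z|=\min\{r:z\in B_r\}$, and say that the elements of $S_k$ have level $k$.
Consider a move $z'=s^{-1}zt$, and let $j$ be the larger of the levels of $s$ and $t$.
\begin{enumerate}[label=(\roman*)]
\item If $|z|\ge2^j+2$, then $|z'|\ge|z|-1$. Otherwise $z=sz't^{-1}$ would lie in $B_{|z|-1}$.
\item If $z\notin N$, $j\ge1$ and $|z|\le2^j$, then $|z'|>2^j$, by Lemma~\ref{lem:generic}.
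\item If $z\in N$ and $s=t$, then $z'\in N$ and $|z'|=|z|$.
\item If $z\in N$ and $s\ne t$, then $z'\notin N$ and $|z'|>2^j$. Indeed $z'\in s^{-1}tN$, and this coset misses $B_{2^j}$.
\end{enumerate}
Define
\[
R(z)=|z|-I\{z\in N\},\qquad V(z)=\Phi(R(z)),\qquad
\Phi(r)=\begin{cases}1,&r\le2^{36},\\6/\sqrt{\log_2r},&r>2^{36}.\end{cases}
\]
We claim that $T(V)\le V$.
From $z\in N$ no move decreases $R$, by (i), (iii) and (iv).
It remains to treat $z\notin N$ with $r=|z|\in(2^k,2^{k+1}]$ and $k\ge36$.

If $j<k$, then $R(z')\ge r-2$ by (i), and $V$ increases by at most $\Phi(r-2)-\Phi(r)\le2^{1-k}$.
The event $j=k$ has probability at most $2p_k$.
If $j>k$, then $R(z')\ge2^j\ge r$ by (ii).
With probability at least $1/(4k+5)$ we even have $j\ge4(k+1)$, and then $R(z')\ge r^4$ and $V(z')\le V(z)/2$.
These bounds hold for every coupling of the two steps, so
\[
T(V)(z)-V(z)\le2^{1-k}+2p_k-\frac{\Phi(r)}{2(4k+5)}
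\le\frac3{(k+1)^2}-\frac{2}{3(k+1)^{3/2}}<0.
\]
This proves the claim, and with it the second assertion.

If $z\notin N$ and $|z|>2^{144}$, then $V(z)\le1/2$.
From any other $z\notin N$, by (ii), the next state has $V\le1/2$ with probability at least $1/145$.
From $z\in N\setminus\{e\}$, by (iii) and (iv), the difference must leave $N$ before it can reach $e$.
So from distinct starting points the walks never meet with probability at least $1/290$.
\end{proof}

The walk can be taken symmetric whenever square roots in $G/N$ are unique.
An example is the discrete Heisenberg group, for which $G/N=\Z^2$.
To see this, add the three inverses to $S$ in Lemma~\ref{lem:generic}.
The only new type of forbidden event is $tzt\in BN$, and it confines $tz$ to at most $|B|$ cosets of $N$.

\section{Liouville Walks That Need Unbounded Look-Ahead}\label{sec:lookahead}

On a group with an ICC quotient, the walk of Theorem~\ref{thm:faithful} need not be Liouville.
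For amenable groups of this kind we now construct a walk that is Liouville and defeats every finite look-ahead.
The first lemma is a version of the switching lemma of \citet{fhtv2019}.

\begin{lemma}\label{lem:switch}
Let $G$ be amenable and ICC, and let $B\subseteq G$ be finite.
There is $g\notin B$ such that $gug,\,g^{-1}ug^{-1}\notin B$ for all $u\in B$, and $g^{-1}ug,\,gug^{-1}\notin B$ for all $u\in B\setminus\{e\}$.
\end{lemma}
\begin{proof}
A left-invariant mean vanishes on finite sets, and on left and right cosets of subgroups of infinite index.
So it vanishes on $\{g:g^{-1}ug=u'\}$ when $u\ne e$.
Let $Q=\{g:gug=u'\}$ and $a\ne e$.
If $g,ag\in Q$, then $(gu)a(gu)^{-1}=a^{-1}$, which confines $gu$ to one coset of $C(a)$.
The translates $xQ$, $x\in G$, therefore have pairwise null intersections, and $Q$ is null.
Thus the forbidden elements $g$ form a finite union of null sets.
\end{proof}

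\begin{lemma}\label{lem:thin}
Let $G$ be infinite and amenable, let $U\subseteq G$ be finite, and let $\epsilon,\delta\in(0,1]$.
There are arbitrarily large finite sets $A\subseteq F$ such that
\[
|UF|\le(1+\delta)|F|,\qquad\frac\epsilon2\le\frac{|A|}{|F|}\le2\epsilon,\qquad
|A\cap uA|\le(1+\delta)\frac{|A|^2}{|F|}\quad\text{for}~u\in U\setminus\{e\}.
\]
\end{lemma}
\begin{proof}
Take a large F\o lner set $F$, and keep each of its points independently with probability $\epsilon$.
Then $|A|$ has mean $\epsilon|F|$, and $|A\cap uA|$ has mean at most $\epsilon^2|F|$.
Both have variance at most $3|F|$, so Chebyshev's inequality gives the result as $|F|\to\infty$.
\end{proof}

\begin{theorem}\label{thm:lookahead}
Let $G$ be an amenable group with an ICC quotient.
There is a symmetric, fully supported Liouville walk on $G$ with the following property.
For every $L$ and every $\epsilon>0$ there is $z\in G$ such that every coupling from $(e,z)$ with look-ahead $L$ satisfies
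\[
\Pr(X_n=Y_{n'}~\text{for some}~n,n')\le\epsilon.
\]
\end{theorem}
\begin{proof}
A symmetric fully supported walk on $G/H(G)$ has a symmetric fully supported lift to $G$.
By Lemma~\ref{lem:kernel} we may therefore assume that $G$ itself is ICC.

\emph{The walk.}
Enumerate $G=\{h_1,h_2,\ldots\}$, and put $n_k=\lceil k^{5/4}\rceil$ and $k'=\lceil\sqrt k\rceil$.
Starting from $\Sigma_1=\{e\}$, we define increasing finite symmetric sets $\Sigma_k$.
Given $\Sigma_k$, put
\[
M_k=(2|\Sigma_k|)^k,\qquad W_k=\Sigma_k^{n_k},
\]
choose $z_k\notin W_k^2$, and put $U_k=W_k\{e,z_1^{\pm1},\ldots,z_k^{\pm1}\}W_k$.
Apply Lemma~\ref{lem:thin} to $U_k$, with density $1/M_{k'}$ and $\delta=1/k$, to obtain $A_k\subseteq F_k$ with $|A_k|\ge M_k^2$.
Apply Lemma~\ref{lem:switch} to $B_k=(U_k\cup A_k\cup A_k^{-1})^3$ to obtain $g_k$.
Form $\Sigma_{k+1}$ by adding to $\Sigma_k$ the element $h_k$, the set $A_kg_k$, and their inverses.

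A step of $\mu$ is generated as follows.
Choose a level $k\ge0$ with probability $p_k$.
At level $0$, draw the step from $\sum_{j\ge1}2^{-j-1}(\delta_{h_j}+\delta_{h_j^{-1}})$.
At level $k\ge1$, the step is $(fg_k)^{\pm1}$, with a fair sign and $f$ uniform on $A_k$.
This walk is symmetric and fully supported, and $\mu(G\setminus\Sigma_k)\le2/k$.

\emph{Exceptional events.}
Consider a coupling with look-ahead $L$.
Attach to each step its level, sign and $f$, drawn with fresh randomness from their conditional law given the step.
These marks are i.i.d.\ within each walk.
The mark of either walk at a time after $n+L$ is independent of all steps and marks up to time $n$.
For $k\ge1$ consider the following events, which refer to the first $n_k$ steps.
\begin{enumerate}[label=(\alph*)]
\item One of the walks has no step of level greater than $k$.
\item Some step of level $0$ lies outside $\Sigma_k$.
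\item In one of the walks, the first step of level at least $k'$ has level exactly $k$.
\item Two steps of level $k$ occur in the same walk, or at times more than $L$ apart.
\item In one of the walks, one of the $2L$ steps just before a step of level $k$ lies outside $\Sigma_{k'}$.
\item Some $\xi_i=fg_k$ has level $k$ and positive sign, and $f\in uA_k$ for some
\[
u\in(U_k\setminus\{e\})\cap\Sigma_{k'}^L\,X_m^{-1}Y_m\,\Sigma_{k'}^{2L},\qquad m=\max\{0,i-L-1\}.
\]
\end{enumerate}
Their probabilities are at most, respectively,
\[
2e^{-n_k/(k+2)},\quad 2n_k2^{-k},\quad 2p_k(k'+1),\quad 3(n_kp_k)^2,\quad\frac{8Ln_kp_k}{k'},\quad\frac{4n_k|\Sigma_{k'}|^{3L}}{M_{k'}}.
\]
For (f) we used that the mark of $\xi_i$ is independent of $X_m^{-1}Y_m$, and that $|A_k\cap uA_k|\le4|A_k|/M_{k'}$.
For fixed $L$ all six bounds are summable in $k$.
They do not depend on the coupling or on its starting points.

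\emph{The walks stay apart.}
Choose $k_0$ so that the bounds with $k\ge k_0$ sum to at most $\epsilon$, and let $z=z_{k_0}$.
Suppose that none of the events with $k\ge k_0$ occurs, and that $X_n=Y_{n'}$ with $n+n'$ minimal.
Let $k$ be the maximum of $k_0$ and the levels of $\xi_1,\ldots,\xi_n,\eta_1,\ldots,\eta_{n'}$.
By (a), $n,n'<n_k$.
By (b), those of these steps that have level below $k$ lie in $\Sigma_k$.
By (d), each walk contributes at most one step of level $k$.

If neither contributes one, then $k=k_0$ and $z\in W_k^2$, which is false.
If exactly one does, that step lies in $U_kW_k$ and so $g_k\in B_k$, which is also false.
Hence there are steps $\xi_i=(fg_k)^{\pm1}$ and $\eta_j=(f'g_k)^{\pm1}$ of level $k$, and
\[
\xi_i^{-1}u\,\eta_j\in W_k^2\subseteq U_k,\qquad\text{where}~u=X_{i-1}^{-1}Y_{j-1}\in U_k.
\]
Minimality gives $u\ne e$.
If the signs differ, then $g_k^{-1}(f^{-1}u)g_k^{-1}$ or $g_k(uf')g_k$ lies in $B_k$.
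If both signs are negative, then $g_kug_k^{-1}\in B_k$.
Lemma~\ref{lem:switch} excludes these cases.
So both signs are positive, and $g_k^{-1}(f^{-1}uf')g_k\in B_k$ forces $f=uf'$.
Now $|i-j|\le L$ by (d), and then (e) shows that $u\in\Sigma_{k'}^LX_m^{-1}Y_m\Sigma_{k'}^{2L}$.
This means that (f) occurs, a contradiction.

\emph{The Liouville property.}
Fix $h\in G$, and run a single walk $X$ from $e$.
Condition on all levels, all signs, and the values of all steps of level $0$.
The steps remain independent.
Almost surely (a), (b) and (c) occur for only finitely many $k$.
Almost surely, too, there are infinitely many times $i$ at which the level exceeds all earlier levels and the sign is positive.

Take such a time $i$, with level $k$ so large that $h\in W_k$ and (a), (b), (c) fail for $k$.
Then $i<n_k$, and the conditional law $\theta$ of $X_{i-1}$ is supported on $W_k$.
Some earlier step has level $l\ge k'$, so $\|\theta\|_\infty\le1/|A_l|\le M_{k'}^{-2}$.
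The conditional law $\lambda=\theta*\unif(A_k)$ of $X_ig_k^{-1}$ satisfies
\[
\|\lambda\|_2^2=\sum_{w,w'}\theta(w)\theta(w')\frac{|A_k\cap w^{-1}w'A_k|}{|A_k|^2}
\le\frac{\|\theta\|_\infty}{|A_k|}+\frac{1+1/k}{|F_k|}
\le\frac{1+1/k+2/M_{k'}}{|F_k|}.
\]
Both $\lambda$ and its translate $h\lambda$ are supported on $U_kF_k$.
By the Cauchy--Schwarz inequality, each is within $\ell^1$ distance $(|U_kF_k|\,\|\lambda\|_2^2-1)^{1/2}$ of $\unif(U_kF_k)$.
This tends to $0$ as $k\to\infty$.
The distance between the conditional laws of $X_n$ and $hX_n$ is nonincreasing in $n$, so it tends to $0$ almost surely.
Averaging gives~\eqref{eqn:liouville}.
\end{proof}

We can now state the classification.

\begin{theorem}\label{thm:classification}
Let $G$ be a countable group.
\begin{enumerate}
\item $G$ has a subgroup of finite index on which every walk has a successful faithful coupling if and only if $G$ is virtually FC. For torsion groups and for nilpotent groups, the subgroup can be taken to be $G$.
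\item If $G$ is amenable and not virtually FC, some Liouville walk on $G$ has no successful faithful coupling.
\item If $G$ is amenable, every fully supported Liouville walk has a successful faithful coupling if and only if $G$ has no ICC quotient.
\item If $G$ is amenable and finitely generated, every Liouville walk has a successful coupling with some finite look-ahead if and only if $G$ is virtually nilpotent. In that case one look-ahead works for all walks.
\end{enumerate}
\end{theorem}
\begin{proof}
For part 1, apply Theorem~\ref{thm:positive} to $\FC(G)$ in one direction.
In the other, Theorem~\ref{thm:faithful} shows that the subgroup is virtually FC, and hence so is $G$.
A finitely generated virtually abelian group is finite if it is torsion, and has finite commutator subgroup if it is nilpotent.
So in these two cases Theorem~\ref{thm:positive} applies to $G$ itself.

For part 2, use Theorem~\ref{thm:lookahead} if $G$ has an ICC quotient.
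Otherwise the walk of Theorem~\ref{thm:faithful} is Liouville by Lemma~\ref{lem:kernel}.
Parts 3 and 4 combine Theorems~\ref{thm:positive} and~\ref{thm:lookahead}.
\end{proof}

\section{Walks of Finite Range}\label{sec:finite}

The walks constructed so far have heavy tails.
We now show that bounded look-ahead can fail for walks with bounded steps as well.

Let $\calG=(\calV,\calE)$ be a finite connected graph that contains a cycle, with its edges properly colored by $1,\ldots,6$.
Fix an orientation of the edges.
The signed crossing numbers of a path form its \emph{flow}, a vector in $\Z^\calE$.
A closed path shorter than the girth has flow $0$.
If $d(v,w)$ is less than half the girth, let $[v,w]$ be the flow of the geodesic from $v$ to $w$.
Define involutions $a_1,\ldots,a_6$ of $\calV\times\Z^\calE$, acting on the right, by
\[
(v,\phi)a_i=\begin{cases}(w,\phi+[v,w]),&\text{if $vw$ is an edge of color $i$},\\(v,\phi),&\text{if no edge of color $i$ meets $v$}.\end{cases}
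\]
They generate a group $\Lambda(\calG)$.
It is virtually abelian, because the elements that fix every first coordinate commute.

In the next proof, the difference of the flows of two coupled walks stays within bounded distance of a martingale.
It cannot move far while the walkers are close in $\calG$, and it spreads in many directions once they separate.
This makes it transient.

\begin{lemma}\label{lem:crystal}
For every integer $A\ge1$ there is $g(A)$ with the following property.
Let $\calG$ have girth at least $g(A)$, and let $\pi$ be uniform on $\calV$.
Let $\mu$ be a walk on $\Lambda(\calG)$, supported on words of length at most $A$, whose induced kernel $Q$ on $\calV$ satisfies
\begin{equation}\label{eqn:gap}
\|Q^n(v,\cdot)-\pi\|_2\le Ae^{-n/A}\quad\text{for all}~v,n,
\end{equation}
in the Euclidean norm.
Then $\mu$ has no successful coupling with look-ahead $A$.
\end{lemma}
\begin{proof}
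Constants denoted by $C$ depend only on $A$.
Fix $o\in\calV$ and a coupling with look-ahead $A$, and write
\[
(x_n,\phi_n)=(o,0)X_n,\qquad(y_n,\psi_n)=(o,0)Y_n,\qquad D_n=\psi_n-\phi_n.
\]
For large girth $\phi_{n+1}-\phi_n=[x_n,x_{n+1}]$, and likewise for $\psi$.
By~\eqref{eqn:lookahead} and~\eqref{eqn:gap},
\begin{equation}\label{eqn:heat}
\|\Pr(x_{n+j}\in\cdot\mid\calF_n)-\pi\|_2\le Ce^{-j/A},\qquad j\ge0,
\end{equation}
and likewise for $y$.
Note that $|\calV|$ is at least the girth.

\emph{A martingale.}
The vector $b(v)=\sum_wQ(v,w)[v,w]$ has norm at most $A$ and is supported within distance $A$ of $v$.
As degrees are at most $6$, we have $|\sum_vc_vb(v)|\le C\|c\|_2$ for all real coefficients $c_v$.
For $j\ge A$, it follows from~\eqref{eqn:heat} that
\[
|\E[D_{n+j+1}-D_{n+j}\mid\calF_n]|=|\E[b(y_{n+j})-b(x_{n+j})\mid\calF_n]|\le Ce^{-j/A}.
\]
Hence $M_n=\lim_{j\to\infty}\E[D_j\mid\calF_n]$ exists, is a martingale, and satisfies $|M_n-D_n|\le C$.

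\emph{Variance in one direction.}
Let $\theta$ be an $\calF_n$-measurable unit vector.
Let $\omega(v)$ be the sum of the absolute values of $\theta$ on the edges within distance $A$ of $v$, so that $\|\omega\|_2\le C$.
Then
\[
|\langle\theta,D_{n+T}-D_n\rangle|\le\sum_{j<T}\bigl(\omega(x_{n+j})+\omega(y_{n+j})\bigr).
\]
By~\eqref{eqn:heat}, the $j$th term has conditional $L^2$ norm at most $C(e^{-j/(2A)}+|\calV|^{-1/2})$.
So whenever $T^2\le|\calV|$,
\begin{equation}\label{eqn:direction}
\E[\langle\theta,M_{n+T}-M_n\rangle^2\mid\calF_n]\le C.
\end{equation}

\emph{Total variance.}
We claim that there is $d_0=d_0(A)$, and for each $J$ there is $T=T(A,J)$, such that for large enough girth
\begin{equation}\label{eqn:trace}
\E[|M_{n+T}-M_n|^2\mid\calF_n]\ge J\quad\text{on}~\{d(x_n,y_n)\ge d_0\}.
\end{equation}
Take the girth greater than $6AT+1$, so that $D_{n+T}-D_n=[y_n,y_{n+T}]-[x_n,x_{n+T}]$.
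If $d(x_n,y_n)>2AT$, these two flows have disjoint supports.
Otherwise both walkers stay in the ball of radius $3AT$ about $x_n$, which is a tree.
Let $w$ be a middle vertex of the geodesic from $x_n$ to $y_n$.
The supports are disjoint unless one of the walkers comes within distance $A$ of $w$, and this takes at least $d_0/(2A)-2$ steps.
By~\eqref{eqn:heat}, its conditional probability is at most $C(e^{-d_0/(2A^2)}+T/|\calV|)$.
This is at most $1/4$ for a suitable $d_0$ and large girth.

For any $\ell$, \eqref{eqn:heat} also bounds the conditional probability of $d(x_n,x_{n+T})\le\ell$ by $6^{\ell+1}(Ce^{-T/A}+1/|\calV|)$.
This too is at most $1/4$ when $T$ and the girth are large.
So $|D_{n+T}-D_n|^2\ge\ell$ with conditional probability at least $1/2$, and a large $\ell$ gives~\eqref{eqn:trace}.

\emph{Transience.}
Divide time into rounds by
\[
\sigma_0=0,\qquad\tau_i=\inf\{n\ge\sigma_i:d(x_n,y_n)\ge d_0\},\qquad\sigma_{i+1}=\tau_i+T.
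\]
If $d(x_n,y_n)<d_0$ and the girth is large, the closed path through $x_n,y_n,y_{n+1},x_{n+1}$ has flow $0$.
Thus $D_n-[x_n,y_n]$ does not change in that step.
Consequently $M$ stays within distance $C$ of $M_{\sigma_i}$ up to time $\tau_i$.
When $\tau_i=\infty$, we interpret $M_{\tau_i}$ as the limit of this bounded martingale.

If $\Delta$ is a bounded random vector with mean zero and $\theta=u/|u|$, then
\[
\E|u+\Delta|^{-2}=|u|^{-2}+|u|^{-4}\left(4\E\langle\theta,\Delta\rangle^2-\E|\Delta|^2\right)+O(|u|^{-5}),
\]
where the error depends only on the bound for $|\Delta|$.
Apply this from $\tau_i$ to $\sigma_{i+1}$, using~\eqref{eqn:direction} and~\eqref{eqn:trace}, and then from $\sigma_i$ to $\tau_i$.
With $u=M_{\sigma_i}$ we get
\[
\E\left[|M_{\sigma_{i+1}}|^{-2}I\{\sigma_{i+1}<\infty\}\,\middle|\,\calF_{\sigma_i}\right]\le|u|^{-2}+(C-J)|u|^{-4}+O(|u|^{-5}).
\]
Fix $J=C+1$, then $T$, and then the girth.
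For a large $R$, the right side is at most $|u|^{-2}$ whenever $|u|\ge R$.
So $\min\{1,R^2|M_{\sigma_i}|^{-2}\}I\{\sigma_i<\infty\}$ is a supermartingale.
The displacement within a round is bounded, so we may also assume that a meeting in round $i$ forces $|M_{\sigma_i}|<R$.
The walks therefore meet with probability at most $R^2/|M_0|^2$.
This is less than $1$ if $X_0=e$ and $Y_0$ is a word that leads $o$ many times around a cycle.
\end{proof}

\begin{theorem}\label{thm:finite}\hfill
\begin{enumerate}
\item For every $L$ there is a Cayley graph of a finitely generated virtually abelian group on which lazy simple random walk has no successful coupling with look-ahead $L$.
\item There is a group generated by six involutions on which every symmetric finitely supported walk is Liouville, while no finitely supported walk has a successful coupling with any finite look-ahead.
\end{enumerate}
\end{theorem}
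\begin{proof}
\emph{The graphs.}
Let $\calS$ be a properly colored star with six infinite rays.
The first edge of the $i$th ray has color $i$, and its remaining edges alternate between colors $1$ and $2$.

By \citet{lps1988}, there are connected $6$-regular graphs of arbitrarily large girth whose spectral gaps are bounded below.
In such a graph, label the half-edges at each vertex by $1,\ldots,6$.
For $k\ge4$, replace each edge by a path of length $2k$ or $2k+1$ whose interior edges alternate between colors $1$ and $2$.
Choose the parity so that, from each end, the path begins like the ray of $\calS$ with the corresponding label.
In the resulting graph $\calG$, every colored ball of radius at most $k/2$ is isomorphic to a ball of $\calS$.

For fixed $k$ these subdivided graphs are still a family of expanders.
So the kernel induced by $\mu_0=\frac12\delta_e+\frac1{12}\sum_i\delta_{a_i}$ has spectral gap at least some $\gamma(k)\in(0,1]$, whatever the girth.

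We choose $k_1=4<k_2<\cdots$ and graphs $\calG_s$ inductively.
Given $k_s$, put $A_s=\lceil3s^2/\gamma(k_s)\rceil$.
Let $\calG_s$ be a graph as above with $k=k_s$ and girth at least $g(A_s)$, and put $\Lambda_s=\Lambda(\calG_s)$.
The subgroup of $\Lambda_1\times\cdots\times\Lambda_s$ generated by the six diagonal involutions has polynomial growth.
Choose $k_{s+1}$ so large that its ball of radius $k_{s+1}$ has at most $\exp(k_{s+1}^{1/4})$ elements.
Let $G$ be the subgroup of $\prod_s\Lambda_s$ generated by the six diagonal involutions.

\emph{Couplings.}
Let $\mu$ be a finitely supported walk on $G$, and fix $L$.
For all large $s\ge L$, its support consists of words of length at most $s$, and $\mu^{*m}\ge\mu_0/s$ for some $m\le s$.
The kernel $Q$ that it induces on $\calG_s$ is doubly stochastic, so $Q^m$ has norm at most $1-\gamma(k_s)/s$ on vectors of mean zero.
This gives~\eqref{eqn:gap} with $A=A_s$.
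By Lemma~\ref{lem:crystal}, the image of $\mu$ in $\Lambda_s$ has no successful coupling with look-ahead $L$, and hence neither has $\mu$.
Taking $\mu=\mu_0$ also proves part 1.

\emph{The Liouville property.}
Let $\mu$ be symmetric and supported on words of length at most $r$.
We use the entropy criterion \citep{kv1983}: the Shannon entropy of $\mu^{*n}$ divided by $n$ converges, and $\mu$ is Liouville if the limit is $0$.

Every ball of $\calS$ occurs in $\calG_s$ for all large $s$, so $G$ acts on $\calS$.
Its action far out along a ray defines a homomorphism to the infinite dihedral group, which sends $a_3,\ldots,a_6$ to the identity.
By the bound of \citet{carne1985}, the image walk is at a given point at distance $\ell$ at time $j$ with probability at most $2\exp(-\ell^2/(2r^2j))$.
So, with probability tending to $1$, it stays within distance $n^{2/3}$ of the identity up to time $n$.

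On this event, each vertex of $\calS$ farther than $n^{2/3}+r+1$ from the center moves along its ray as dictated by the dihedral image of $X_n$.
Each of the other $O(n^{2/3})$ vertices has $O(n)$ possible images.
So the action of $X_n$ on $\calS$ takes one of $\exp(O(n^{2/3}\log n))$ values.

Now take $n=\lfloor k_{s+1}^{1/2}\rfloor$ with $s$ large, so that $rn<k_{s+1}/2$.
For every $t>s$, balls of radius $rn$ in $\calG_t$ are balls of $\calS$, so the action of $X_n$ on $\calS$ determines its image in $\Lambda_t$.
Its image in $\Lambda_1\times\cdots\times\Lambda_s$ takes at most $\exp(k_{s+1}^{1/4})$ values.
Thus, along this sequence of times, $X_n$ lies with probability tending to $1$ in a set of size $e^{o(n)}$.
It always lies in a set of size $e^{O(n)}$, so its entropy is $o(n)$, and $\mu$ is Liouville.
\end{proof}

\end{document}
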